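# Subexponential SQ Lower Bounds for Learning Halfspaces with Massart Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that learning halfspaces over $\{-1,1\}^M$ with $\eta$-Massart noise to error better than $\eta$ takes $2^{M^{\Omega(1)}}$ statistical queries (SQ), for every fixed inverse polynomial accuracy. This matches exhaustive search up to the constant in the exponent. The previous bound, due to Nasser and Tiegel, was quasipolynomial.

The result is one case of a trade-off between the number of queries, their accuracy, and the optimal error $\mathrm{OPT}$. The trade-off also improves the previous accuracy bound, and it is superpolynomial under every promise of the form $\mathrm{OPT}\le M^{-o(1)}$. For error $(1-\varepsilon)\eta$, we prove the same trade-off when the target is a majority function and the distribution of the examples is known in advance.

## 1 Introduction

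A halfspace is a function $f(x)=\operatorname{sign}\langle w,x\rangle$ with $w\in\mathbb R^M$. A learner has access to a distribution $D$ of pairs $(x,y)$, where the label $y$ is a noisy copy of $f(x)$. It looks for a hypothesis $h$ with small misclassification error
$$\mathrm{err}(h)=\mathbb P_{(x,y)\sim D}[h(x)\ne y].$$
We ask how much work is needed to push this error below the largest noise rate when most examples carry no noise at all.

**The Massart Model.** With arbitrary labels, even weak learning is hard under standard assumptions [Dan16, Tie23]. The following model [Slo88, MN06] restricts the adversary but lets the noise vary from point to point.

**Definition 1.1.** Let $\eta\in(0,1/2]$. A distribution $D$ has *$\eta$-Massart noise* with respect to $f$ if the *flipping probability* $\eta(x)=\mathbb P[y\neq f(x)\mid x]$ is at most $\eta$ for all $x$ in its support. We write $\mathrm{OPT}=\mathrm{err}(f)$ and call $\mathbb P[\eta(x)>0]$ the *noisy mass* of $D$.

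For halfspaces, error $\eta+\varepsilon$ can be reached in polynomial time [DGT19, CKMY20]. This guarantee can be far worse than $\mathrm{OPT}$.

**Statistical Queries and Earlier Lower Bounds.** An SQ algorithm [Kea98] sees $D$ only through approximate expectations of bounded functions. In this model, Chen, Koehler, Moitra and Yau [CKMY20] proved hardness for error $\mathrm{OPT}+\varepsilon$, and Diakonikolas and Kane [DK22] proved it for error $\Omega(\eta)$. Nasser and Tiegel [NT22] reached the sharp threshold. Suppose that $\zeta\le\eta$ and that
$$l=\frac{\log M}{(\log\log M)^3\log(1/\zeta)}$$
is large. They showed, for some $\tau=M^{-\Theta(l)}$, that $1/\tau$ queries of accuracy $\tau$ do not suffice for error better than $\eta-\tau$, even if $\mathrm{OPT}\le\zeta$.

Later work extended the hardness at weaker error thresholds. Under subexponential hardness of LWE, polynomial time algorithms cannot beat error $\Omega(\eta)$ [DKMR22]. For halfspaces with weights $\pm1$ on the Boolean cube and $\eta=1/3$, a quasipolynomial SQ bound is known for error $1/\mathrm{polylog}(M)$ [DKRS22]. To our knowledge, [NT22] is still the strongest SQ bound for beating $\eta$ when $\mathrm{OPT}$ is small. It leaves open whether $M^{\log M}$ queries of inverse polynomial accuracy suffice.

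### 1.1 Results

We show that far more queries are needed. The precise statement is Theorem 4.1.

**Theorem 1.2 (Informal version).** *Let $\eta,\zeta\in(0,1/2]$ and $L\ge2$ satisfy $L\log L\le c\log M/\log(1/\zeta)$, where $c>0$ is an absolute constant. Learning halfspaces over $\{-1,1\}^M$ with $\eta$-Massart noise to error better than $\eta-M^{-L}$, using queries of accuracy $M^{-L}$, requires*
$$\exp\Big(L\log M\cdot M^{c/(L\log(1/\zeta))}\Big)$$
*queries. This holds even if $\mathrm{OPT}\le\eta\zeta$ and every flipping probability is $0$ or $\eta$.*

To compare with [NT22], write $\lambda=\log M/\log(1/\zeta)$.

- **Number of queries.** For fixed $L$ and $\zeta$, the bound is $2^{M^{\Omega(1)}}$, in place of $M^{o(\log M)}$. Querying the error of each of the $2^{O(M^2)}$ halfspaces on the cube gives error $\mathrm{OPT}+2M^{-L}$. So for fixed $\eta$, the query complexity is $2^{M^{\Theta(1)}}$.
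- **At the accuracy of [NT22].** Taking $L=\Theta(l)$ recovers their theorem with $\exp\exp\big(\Omega((\log\log M)^3)\big)$ queries. This exceeds every quasipolynomial.
- **Accuracy.** We can take $L=\Omega(\lambda/\log\lambda)$, whereas $l=\lambda/(\log\log M)^3$. The exponent improves by a factor $\Omega((\log\log M)^2)$ for every $\zeta$.
- **Optimal error.** The bound is superpolynomial for every $\zeta=M^{-o(1)}$. For any fixed $L$, it holds with polynomially small $\mathrm{OPT}\le M^{-c/(L\log L)}$.

The instances of [NT22] and of Theorem 1.2 have tiny margin, and their example distribution depends on the target. Both features can be removed at an arbitrarily small cost in the error threshold (see Theorem 4.2). A *majority function* is a halfspace $\operatorname{sign}(\sum_{i\in U}x_i)$ with $U\subseteq[M]$.

**Theorem 1.3 (Informal version).** *For error better than $(1-\varepsilon)\eta$, the query bound of Theorem 1.2 holds with $c=(\varepsilon\eta)^{O(1)}$ even if the target is a majority function, $\mathrm{OPT}\le\eta\zeta$, and the examples are uniform on a known subset of $\{-1,1\}^M$.*

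For low-weight halfspaces, this raises the threshold $1/\mathrm{polylog}(M)$ of [DKRS22] to $(1-o(1))\eta$, which matches the known algorithms.

As in [NT22], there is a consequence for $(A,\alpha)$-Tsybakov noise. This model requires $\mathbb P[\eta(x)\ge 1/2-\theta]\le A\theta^{\alpha/(1-\alpha)}$ for $0<\theta<1/2$. Apply Theorem 1.2 with $\eta=1/2-\beta$ and $\zeta=\min\{1/2,A\beta^{\alpha/(1-\alpha)}\}$. The probability above is zero for $\theta<\beta$ and at most $\zeta$ otherwise, so the requirement holds. Hence, for fixed $A$ and $\alpha\in(0,1)$, any constant advantage over random guessing takes $2^{M^{\Omega(1)}}$ queries of inverse polynomial accuracy.

We do not obtain a superpolynomial bound for $\mathrm{OPT}=M^{-\gamma}$ with fixed $\gamma$, or a bound for queries of exponentially small accuracy.

## 2 Techniques

Like [DK22, NT22], we construct a noisy polynomial threshold function and turn it into a halfspace by listing all monomials. We hide a large table of integers where those works hide a direction in Gaussian space.

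The table $v$ has $n$ rows, $T$ columns and entries in $\{0,\dots,Q-1\}$. An example selects one random position in each row. Let $\Sigma$ be the sum of the selected entries. The learner sees the positions and a residue $a$. For a positive label, $a=\Sigma\bmod Q$. For a negative label, which has probability $\eta$, we set $a=(\Sigma+1)\bmod Q$ if $\Sigma$ is near its mean, and $a=\Sigma\bmod Q$ otherwise. Thus typical examples are noiseless, and the rest have flipping probability exactly $\eta$.

Outside an event of probability $\zeta$, the quotient $\lfloor(\Sigma+1)/Q\rfloor$ takes only $d\approx\sqrt{n\log(1/\zeta)}$ values. A polynomial of degree $O(d)$ therefore recognizes the shifted examples, and we get a halfspace in dimension $M=T^{O(d)}$.

On the other hand, as long as one selected entry is unknown, $a$ is nearly uniform and nearly independent of the label. A moment computation then shows that a query detects a signal larger than $T^{-\Omega(n)}$ for only an $\exp(-T^{\Omega(1)})$ fraction of tables. Taking $n\approx L^2\log(1/\zeta)$ gives the trade-off.

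For Theorem 1.3, we make $a$ uniform and let the label depend on $(\Sigma-a)\bmod Q$. The Massart condition forces this dependence to be weak on atypical examples, but switching it off there would leak information. We split the rows into blocks and use a cutoff that is an average of terms, each of which ignores a quarter of the blocks. This cutoff leaks nothing to small sets of rows.

### 2.1 Comparison with [NT22] and Other Work

Shifting typical negative examples by one is a discrete version of the displacement in [NT22], and we owe this idea to them. Their distributions match Gaussian moments with an error that depends on the spacing of their intervals. Their degree therefore grows with $\log(1/\tau)$, and their hidden direction has polylogarithmic dimension. Our corresponding error is $2/Q$, and increasing $Q$ does not change the degree. So for fixed $L$ and $\zeta$, the degree is constant and the secret has $M^{\Omega(1)}$ entries.

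A hidden table defines a planted constraint satisfaction problem. Lemma 4.4 is a variant of the SQ bound of Feldman, Perkins and Vempala [FPV18] for such problems, and we prove it directly. Representing a periodic function only on the window where a sum concentrates is an idea used by Daniely [Dan16] for agnostic learning and by Alman and Williams [AW17] for rigidity. Modular equations also underlie the reduction in [DKMR22]. Our block cutoff is in the spirit of Sherstov's direct product constructions [She12].

## 3 Preliminaries

Logarithms are natural unless a base is shown, and $\operatorname{sign}(0)=1$. We treat $Z_Q=\{0,\dots,Q-1\}$ as a set of integers, so sums are reduced modulo $Q$ only where indicated.

A query of *accuracy* $\tau$ is a function $\phi(x,y)\in[-1,1]$. The oracle may answer with any number within $\tau$ of $\mathbb E_D\phi$. Algorithms may be adaptive and randomized, and may output any Boolean hypothesis. An algorithm *achieves error better than $\beta$* if, for every admissible distribution and every valid oracle, it outputs $h$ with $\mathrm{err}(h)<\beta$ with probability at least $2/3$.

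We use Hoeffding's inequality [Hoe63]. If $S$ is a sum of $n$ independent variables in $[0,B]$, then each of the events $S-\mathbb ES\ge rB$ and $S-\mathbb ES\le -rB$ has probability at most $e^{-2r^2/n}$.

## 4 Hardness Result

We prove the following two theorems together.

**Theorem 4.1.** *There is an absolute constant $c>0$ with the following property. Let $\eta,\zeta\in(0,1/2]$, $L\ge 2$ and $M\in\mathbb N$. Put*
$$\tau=M^{-L},\qquad \delta=\frac{c}{L\log(1/\zeta)},\qquad\text{and assume } M^\delta\ge L. \tag{4.1}$$
*No SQ algorithm making at most $(1/\tau)^{M^\delta}$ queries of accuracy $\tau$ achieves error better than $\eta-\tau$ for halfspaces over $\{-1,1\}^M$ with $\eta$-Massart noise. This holds even if all flipping probabilities lie in $\{0,\eta\}$ and the noisy mass is at most $\zeta$, so that $\mathrm{OPT}\le\eta\zeta$.*

**Theorem 4.2.** *There is an absolute constant $C$ with the following property. Let $\varepsilon\in(0,1)$, and let $\eta,\zeta,L,M,\tau,\delta$ be as in Theorem 4.1, but with $c=(\varepsilon\eta)^C$. There is a set $X\subseteq\{-1,1\}^M$ such that no SQ algorithm making at most $(1/\tau)^{M^\delta}$ queries of accuracy $\tau$ achieves error better than $(1-\varepsilon)\eta$ for majority functions with $\eta$-Massart noise under the uniform distribution on $X$. This holds even if the noisy mass is at most $\zeta$.*

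Both proofs reduce from the following problem.

**Definition 4.3 (Hidden Table Classification Problem).** A *channel* $K$ assigns to each $z\in Z_Q^n$ a distribution $K_z$ on $Z_Q\times\{-1,1\}$. For a table $v\in Z_Q^{n\times T}$ and $s\in[T]^n$, write $v_s=(v_{1,s_1},\dots,v_{n,s_n})$. The distribution $D_v$ draws $s$ uniformly, draws $(a,y)\sim K_{v_s}$, and outputs the example $(s,a)$ with label $y$. The task is to predict $y$ from $(s,a)$ when $v$ is unknown.

For $p\in(0,1/2]$, let $K_*$ be the distribution in which $a$ is uniform and, independently, $y=-1$ with probability $p$. We call $K$ *$\nu$-hiding with bias $p$* if, for uniform $z$,
$$\big\|\mathbb E[K_z\mid z_I]-K_*\big\|_1\le\nu$$
for every $I\subseteq[n]$ with $|I|<n/4$ and every value of $z_I$.

The next lemma shows that hiding channels give hard problems. Its proof is in Appendix A.

**Lemma 4.4.** *Let $b\ge2$ be an integer, $T=8b^3$ and $0<\tau\le 1/2$. Suppose $K$ is $\nu$-hiding with bias $p$, and*
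$$3^n\nu\le\tau/2,\qquad 4\cdot3^n b^{-n/4}\le\tau^2 .$$
*Then each $D_v$ has a valid oracle of accuracy $\tau$ such that the following holds. For uniformly random $v$, any algorithm making at most $\tau^{-b}$ queries outputs a hypothesis of error less than $p-\tau$ with probability at most $2\tau^b$.*

We need one channel for each theorem. Their parameters are as follows.

- **Setting (a).** Let $t=1$, $\kappa=6$, $p=\eta$ and $\nu=2/Q$, where $Q\ge2$ is any integer.
- **Setting (b).** Let $t=\lceil 8\log(8/(\varepsilon\eta))\rceil$, $Q=\lceil4/(\varepsilon\eta)\rceil$, $\kappa=8tQ$ and $\nu=0$. Let $p$ be a multiple of $1/Q$ in $[(1-\varepsilon/2)\eta,\,(1-\varepsilon/4)\eta]$. One exists because this interval has length at least $1/Q$.

The following proposition is proved in Section 4.1.

**Proposition 4.5.** *In either setting, let $\ell,u\ge1$ be integers, $n=t\ell^2u$ and $d=\kappa\ell u$. There are a channel $K$, a set $G\subseteq Z_Q^n$ and a real polynomial $F(z,a)$ of degree at most $d$ with these properties.*

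1. *$K$ is $\nu$-hiding with bias $p$.*
2. *A uniform $z$ lies outside $G$ with probability at most $\kappa e^{-2u}$.*
3. *Under $K_z$, given any $a$ of positive probability, the probability that $y\ne\operatorname{sign}F(z,a)$ is $0$ if $z\in G$ and at most $\eta$ if $z\notin G$. In setting (a), it equals $\eta$ if $z\notin G$.*
4. *In setting (b), $a$ is uniform under every $K_z$, and $F$ is integer-valued on $\mathbb Z^{n+1}$. Moreover, $|F(z,a)|\le(55\ell Q)^{2d}$ at all integer points with $\|(z,a)\|_1\le dQ$.*

We now choose the parameters. Take $c=10^{-6}\kappa^{-4}$. This is an absolute constant in setting (a), and it is at least $(\varepsilon\eta)^C$ in setting (b) for a suitable absolute $C$. Decreasing $c$ only weakens the theorems, so it suffices to treat this value. Let
$$u=\lceil\log(10\kappa/\zeta)\rceil,\qquad \ell=\lceil352\kappa L\rceil,$$
and define $n$ and $d$ as in Proposition 4.5. Put
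$$b=\lceil M^{1/(22d)}\rceil,\qquad T=8b^3 .$$
In setting (a), take $Q=b^n$.

Since $\kappa\ge6$ and $\zeta\le1/2$, we have $u\le2\kappa\log(1/\zeta)$ and $\ell\le353\kappa L$. Hence
$$22d\le2\cdot10^4\kappa^3L\log(1/\zeta)=\frac1{50\kappa\delta}.$$
By (4.1), $M^{1/(22d)}\ge M^{50\kappa\delta}\ge L^{50\kappa}$. Using $L\ge2$, and $\lceil x\rceil\le x^2$ for $x\ge2$, we get
$$b\ge\max\{M^\delta,\ 100\kappa\ell,\ 12^8\},\qquad b^{11d}\le M. \tag{4.2}$$
Also $n/d=t\ell/\kappa$, so
$$352L\le n/d\le\ell. \tag{4.3}$$

Next we place the hidden table problem inside the cube.

**Lemma 4.6.** *There is an injective map $\Phi\colon[T]^n\times Z_Q\to\{-1,1\}^M$ such that, for every table $v$, some halfspace $f_v$ satisfies*
$$f_v(\Phi(s,a))=\operatorname{sign}F(v_s,a)\quad\text{for all } s,a.$$
*In setting (b), $f_v$ is a majority function.*

*Proof.* Encode $(s,a)$ by the vector $\xi\in\{0,1\}^m$ consisting of the indicators $\xi_{i,j}=\mathbf 1[s_i=j]$ and the $\lceil\log_2Q\rceil$ binary digits of $a$. In both settings, $d\le nT\le m\le2nT$.

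The residue $a$ and the entries $v_{i,s_i}=\sum_jv_{i,j}\xi_{i,j}$ are integer linear forms in $\xi$. Substitute these forms into $F$ and reduce using $\xi_j^2=\xi_j$. This gives a multilinear polynomial
$$F_v(\xi)=\sum_{|S|\le d}g_S\,\xi_S,\qquad \xi_S=\prod_{j\in S}\xi_j .$$
By (4.2) and (4.3), the number of sets $S$ is at most
$$(em/d)^d\le(16e\ell b^3)^d\le b^{4d}.$$
Let $x_S=2\xi_S-1$. These signs determine $(s,a)$ and do not depend on $v$. Since $x_\emptyset=1$,
$$2F_v(\xi)=\sum_{|S|\le d}g_S\,(x_S+x_\emptyset) \tag{4.4}$$
is a linear form in them. In setting (a), let $\Phi$ list the $x_S$ and pad with ones.

In setting (b), Möbius inversion gives
$$g_S=\sum_{S'\subseteq S}(-1)^{|S\setminus S'|}F_v(\mathbf 1_{S'}).$$
Each variable occurs in one of the linear forms, with coefficient at most $Q$. So $F_v(\mathbf 1_{S'})$ is a value of $F$ at an integer point of $\ell_1$-norm at most $dQ$. By property 4, $g_S$ is an integer and $|g_S|\le2^d(55\ell Q)^{2d}\le b^{2d}$.

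The coefficient of each $x_S$ in (4.4) is therefore an integer of absolute value at most $2b^{6d}$. Let $\Phi$ list $2b^{6d}$ copies of every $x_S$ and of every $-x_S$, and pad with ones. This fits because $4b^{10d}\le b^{11d}\le M$. Now (4.4) is the sum of a subset of the coordinates. ∎

*Proof of Theorems 4.1 and 4.2.* Let $D'_v$ be the distribution of $(\Phi(s,a),y)$ under $D_v$. By Lemma 4.6 and property 3, it has $\eta$-Massart noise with respect to $f_v$. In setting (a), its flipping probabilities lie in $\{0,\eta\}$. In setting (b), its examples are uniform on the image $X$ of $\Phi$.

The noisy mass of $D'_v$ is at most $\mathbb P_s[v_s\notin G]$. For uniform $v$, property 2 bounds the mean of this quantity by $\kappa e^{-2u}\le\zeta/10$. By Markov's inequality, the noisy mass is at most $\zeta$ for at least nine tenths of the tables.

We check the hypotheses of Lemma 4.4. By (4.2) and (4.3), we have $\tau\le1/b$ and
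$$4\cdot3^nb^{-n/4}\le 12^nb^{-n/4}\le b^{-n/8}\le M^{-n/(176d)}\le M^{-2L}=\tau^2.$$
In setting (a), this also gives $3^n\nu=2\cdot3^nb^{-n}\le\tau/2$. In setting (b), $\nu=0$.

Suppose an algorithm achieves error better than $p-\tau$ with at most $(1/\tau)^{M^\delta}\le\tau^{-b}$ queries. Compose its queries and its hypothesis with $\Phi$. The resulting algorithm has error less than $p-\tau$ on a random $D_v$ with probability at least $\frac9{10}\cdot\frac23>\frac12\ge2\tau^b$. This contradicts Lemma 4.4.

In setting (a), $p=\eta$, which proves Theorem 4.1. In setting (b), $\tau\le1/b\le1/Q\le\varepsilon\eta/4$. Thus $p-\tau\ge(1-\varepsilon)\eta$, which proves Theorem 4.2. ∎

### 4.1 Hard Distributions

We now prove Proposition 4.5. Split $[n]$ into $t$ blocks of size $n_0=\ell^2u$. Let $\Sigma_j(z)$ be the sum of the coordinates in block $j$, and let $\Sigma=\sum_j\Sigma_j$. Put $r=\ell u$ and define
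$$W=\{x\in\mathbb Z:\ |x-n_0(Q-1)/2|<rQ\},\qquad G=\{z:\ \Sigma_j(z)\in W\text{ for all }j\}.$$
The window $W$ is a nonempty interval of at most $2rQ$ integers. By Hoeffding's inequality and a union bound,
$$\mathbb P[z\notin G]\le2t\,e^{-2r^2/n_0}=2t\,e^{-2u}\le\kappa e^{-2u}.$$
This is property 2. The next two lemmas give the remaining properties.

**Lemma 4.7.** *In setting (a), there are $K$ and $F$ of degree at most $d$ satisfying properties 1 and 3.*

*Proof.* Given $z$, let $y=-1$ with probability $\eta$, and set
$$a=\big(\Sigma(z)+\mathbf 1[y=-1\text{ and }\Sigma(z)\in W]\big)\bmod Q.$$
Call the example *shifted* if the indicator equals one.

For property 1, fix all coordinates of $z$ but one. Then $\Sigma$ is uniform on an interval $R$ of $Q$ consecutive integers. Given $y=1$, the residue $a$ is uniform. The same holds given $y=-1$ if $R\cap W$ is empty.

Otherwise $R\cap W=\{x',\dots,x''\}$ is an interval. Adding one to each of its elements changes the multiset $R$ only by removing $x'$ and inserting $x''+1$. Given $y=-1$, the law of $a$ is therefore within $2/Q$ of uniform in $\ell_1$. Averaging over further coordinates preserves this bound, so $K$ is $(2/Q)$-hiding with bias $\eta$.

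For property 3, let $\mathcal J=\{\lfloor(x+1)/Q\rfloor:x\in W\}$, a set of at most $2r+1$ integers. Define
$$F(z,a)=2\prod_{j\in\mathcal J}\big(\Sigma(z)+1-a-jQ\big)^2-1 .$$
Its degree is at most $4r+2\le6r=d$. On a shifted example, one factor vanishes, so $F=-1$. On an unshifted example, every factor is congruent to $1$ modulo $Q$, so $F\ge1$.

If $z\in G$, the example is shifted exactly when $y=-1$, and hence $y=\operatorname{sign}F$. If $z\notin G$, then $a$ is determined by $z$ and $\operatorname{sign}F=1$. The label then disagrees with probability exactly $\eta$. ∎

**Lemma 4.8.** *In setting (b), there are $K$ and $F$ of degree at most $d$ satisfying properties 1, 3 and 4.*

*Proof.* Let $\sigma_j(z)=1$ if $\Sigma_j(z)\in W$, and $\sigma_j(z)=-1$ otherwise. Define the cutoff
$$\omega(z)=\mathbb E_J\prod_{j\in J}\sigma_j(z),$$
where $J$ is uniform among the subsets of $[t]$ of size at most $3t/4$. On $G$, we have $\omega=1$.

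Outside $G$, the sum of these products over all subsets of $[t]$ is $\prod_j(1+\sigma_j)=0$. By Hoeffding's inequality, the omitted subsets form a fraction $\gamma\le e^{-t/8}\le\varepsilon\eta/8$ of all subsets. Hence
$$|\omega(z)|\le\frac{\gamma}{1-\gamma}\le\frac{\varepsilon\eta}4\qquad\text{for }z\notin G.$$

Let $\chi(x)=\mathbf 1[(x\bmod Q)<pQ]$. Under $K_z$, draw $a$ uniformly and let
$$\mathbb P[y=-1\mid z,a]=p+\omega(z)\big(\chi(\Sigma(z)-a)-p\big). \tag{4.5}$$
On $G$, this equals $\chi(\Sigma-a)\in\{0,1\}$. Outside $G$, it is within $\varepsilon\eta/4$ of $p$, so it lies in $[0,\eta]$. In particular, $K$ is well defined.

For property 1, fix $a$ and $z_I$ with $|I|<n/4$. For each $J$ in the definition of $\omega$, the blocks outside $J$ contain at least $n/4$ coordinates. One of them, say $i$, is not in $I$. The product $\prod_{j\in J}\sigma_j$ does not depend on $z_i$, while $\chi(\Sigma-a)-p$ has mean zero over $z_i$. So the conditional mean of (4.5) is exactly $p$, and $K$ is $0$-hiding.

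To construct $F$, let $x_0=\min W$ and $x_1=tx_0-Q$. The polynomial
$$B(x)=\binom{x-x_0}{|W|}$$
is integer-valued on $\mathbb Z$ and vanishes exactly on $W$. For $z\in G$ and $a\in Z_Q$,
$$0\le\Sigma-a-x_1\le t|W|+Q\le4trQ=d/2.$$
Newton interpolation gives a polynomial
$$H(x)=\sum_{j=0}^{d/2}c_j\binom{x-x_1}{j}$$
that agrees with $1-\chi$ on $\{x_1,\dots,x_1+d/2\}$. Here $c_j$ is a $j$-th finite difference of a $\{0,1\}$-valued sequence, so it is an integer with $|c_j|\le2^j$. Define
$$F(z,a)=2\Big(H(\Sigma(z)-a)^2+\sum_{j=1}^tB(\Sigma_j(z))^2\Big)-1 .$$
This polynomial has degree at most $d$ and is integer-valued on $\mathbb Z^{n+1}$. On $Z_Q^n\times Z_Q$, it is negative exactly when $z\in G$ and $\chi(\Sigma-a)=1$. Together with the bounds following (4.5), this gives property 3. The size bound in property 4 is proved in Appendix B. ∎

## A Proof of Lemma 4.4

Let $D_*$ draw $s$ uniformly and, independently, $(a,y)\sim K_*$. We first show that every fixed query $\phi$ satisfies
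$$\mathbb P_v\big[\,|\mathbb E_{D_v}\phi-\mathbb E_{D_*}\phi|>\tau\,\big]\le\tau^{2b}. \tag{A.1}$$

Define
$$g_s(z)=\mathbb E_{K_z}\phi(s,a,y)-\mathbb E_{K_*}\phi(s,a,y).$$
Then $|g_s|\le2$, and the hiding property gives $|\mathbb E[g_s\mid z_J]|\le\nu$ whenever $|J|<n/4$. We use the Hoeffding decomposition
$$g_s=\sum_{I\subseteq[n]}g_s^I,\qquad g_s^I=\sum_{J\subseteq I}(-1)^{|I\setminus J|}\,\mathbb E[g_s\mid z_J].$$
For $i\in I$, the average of $g_s^I$ over $z_i$ is zero, because the terms for $J$ and $J\cup\{i\}$ cancel. Also $|g_s^I|\le2^{|I|+1}$ for all $I$, and $|g_s^I|\le2^{|I|}\nu$ when $|I|<n/4$.

Put $\Delta_I(v)=\mathbb E_s\,g_s^I(v_s)$, so that
$$\mathbb E_{D_v}\phi-\mathbb E_{D_*}\phi=\sum_I\Delta_I(v).$$
Since $\sum_I2^{|I|}=3^n$, the sets with $|I|<n/4$ contribute at most $3^n\nu\le\tau/2$ in absolute value.

For the other sets, we bound the moment of order $q=2b$. With $s^1,\dots,s^q$ independent and uniform,
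$$\mathbb E_v\,\Delta_I(v)^q=\mathbb E_{s^1,\dots,s^q}\ \mathbb E_v\prod_{j=1}^q g^I_{s^j}(v_{s^j}).$$
Suppose that in some row $i\in I$, a value occurs exactly once among $s^1_i,\dots,s^q_i$. The corresponding table entry then appears in exactly one factor, as its $i$-th argument. Averaging over that entry makes the inner expectation zero.

If no value occurs exactly once in row $i$, then at least $b$ of the $q$ positions repeat an earlier value. Given the earlier positions, each does so with probability at most $q/T$. This event therefore has probability at most
$$\binom qb\Big(\frac qT\Big)^b\le\Big(\frac{4q}T\Big)^b=b^{-q}.$$
The rows are independent, so $\|\Delta_I\|_q\le2^{|I|+1}b^{-|I|}$. By Minkowski's inequality,
$$\Big\|\sum_{|I|\ge n/4}\Delta_I\Big\|_q\le2\cdot3^nb^{-n/4}\le\tau^2/2.$$
By Markov's inequality, this sum exceeds $\tau/2$ in absolute value with probability at most $\tau^q$. This proves (A.1).

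The oracle for $D_v$ answers $\mathbb E_{D_*}\phi$ whenever that answer is valid, and $\mathbb E_{D_v}\phi$ otherwise. Fix the algorithm's random choices and run it on the answers $\mathbb E_{D_*}\phi$. It produces $N\le\tau^{-b}$ queries and a hypothesis $h$, none of which depend on $v$.

Apply (A.1) to these queries and to $\mathbf 1[h(s,a)\ne y]$. Except with probability $(N+1)\tau^{2b}\le2\tau^b$, the run on $D_v$ is identical to this run, and the errors of $h$ under $D_v$ and $D_*$ differ by at most $\tau$. Under $D_*$, the label is independent of the example, so $h$ has error at least $p$. Its error under $D_v$ is then at least $p-\tau$. Averaging over the algorithm's random choices finishes the proof. ∎

## B Size Bounds

We prove the bound in property 4, using the notation of Lemma 4.8. Since $r\le n_0$, we have $|x_0|\le2n_0Q$ and $|x_1|\le3nQ$. Also $n\le\ell d$.

Let $(z,a)$ be an integer point with $\|(z,a)\|_1\le dQ$. Every binomial coefficient in $F(z,a)$ has the form $\binom xj$ with $j\le d$ and $|x|\le dQ+3nQ\le4\ell Qd$. Hence
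$$\left|\binom xj\right|\le\binom{|x|+j}{j}\le\binom{5\ell Qd}{d}\le(5e\ell Q)^d .$$
Since $\sum_{j\le d/2}|c_j|\le2^d$, the values $|H(\Sigma-a)|$ and $|B(\Sigma_j)|$ are all at most $(10e\ell Q)^d$. Finally, $2(t+1)\le4^d$, so
$$|F(z,a)|\le2(t+1)(10e\ell Q)^{2d}\le(20e\ell Q)^{2d}\le(55\ell Q)^{2d}.\qquad∎$$
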